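# WHEN IS THE VALUE OF A MARKOV DECISION PROCESS MONOTONE IN THE TRANSITION PROBABILITIES?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Comparison theorems for Markov decision processes rest on a property of functions that survives the value iteration. We classify these properties for models with bounded additive disturbances, whose costs are assembled from an arbitrary family of continuous functions. If actions range over fixed intervals and the unit of measurement may be changed, there are exactly five maximal properties: increasing, decreasing, convex, diagonally concave and submodular. If restrictions such as $a\ge s$ are admitted, we obtain a complete list over the reals and over the integers, with no assumption on units. It consists of monotonicity, submodularity, convexity on a linear or exponential scale, and a two-parameter family of *step convexities*. Outside these lists the value functions are dense, and no two distinct disturbance laws are comparable. Applications concern setup costs, an exact converse of the convex order theorem, and the exact comparison order for a class of multistage mixed-integer problems.

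**Key words.** Markov decision processes, integral stochastic orders, structural properties, submodularity, discrete convexity.

**AMS 2020 subject classification.** Primary: 90C39, 90C40; Secondary: 60E15, 90C31, 90C15, 90B05.

## 1 Introduction.

The transition law of a Markov decision process (MDP) is seldom known exactly, so one would like to know in which direction the optimal cost moves when the law is changed. Müller (1997) gave a general method. One finds a class of functions that is preserved by the value iteration, and concludes that the value is monotone in the integral stochastic order generated by this class. A parallel argument gives continuity in an integral probability metric.

Müller observed that the same few properties turn up again and again, because they survive sums, mixtures and optimization. He also met a case in which the method yields no order. The $K$-convex functions of Scarf (1960) are preserved in inventory control with setup costs, but the order they generate is equality. These observations raise a converse question. Given the costs from which a family of models is built, is there any monotonicity theorem for that family? Are the familiar properties the only ones that work?

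We answer this question for two kinds of models. When actions range over fixed intervals and there is no distinguished unit, five classes exhaust all possibilities (Theorem 4.2). This holds already for functions of three variables (Theorem 4.1), and it extends to variables of several types (Theorem 4.3). When differences of variables may be restricted, as in inventory theory, we need no assumption on units and can also treat integer variables (Theorem 4.4). Here the familiar list is incomplete. There is exactly one further family of classes, and it gives monotonicity theorems for problems that are neither convex nor submodular.

The literature on structural properties supplies sufficient conditions; see Topkis (1978), Hinderer (1984), Zipkin (2008) and Light (2021). Closest in spirit are Smith and McCardle (2002), who treat closed convex cones of functions preserved by dynamic programming in a unified way, without classifying them. Yang and Yang (2026) characterize the orders whose generator is closed under pointwise minima. That is a different closure condition, which excludes both the convex and the submodular functions.

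Building new costs by summation and partial minimization is also a standard tool in valued constraint satisfaction. Our use of binary variables follows Cohen, Cooper, Jeavons and Krokhin (2006). That theory classifies computational complexity over finite domains (Thapper and Živný (2016)). Over the rationals, Bodirsky, Mamino and Viola (2019) show that convex, increasing and submodular piecewise linear homogeneous costs are tractable, and that the last class is maximally so. Our question concerns density rather than complexity, and to our knowledge it has not been answered before.

Throughout, the horizon is finite, disturbances are bounded and additive, and costs are minimized. The theorems concern *all* models that can be built from given costs. A single model may of course have further properties.

Section 2 defines the models. Section 3 introduces the order and the function classes, and shows that the classes are preserved. Section 4 proves that the lists are complete. Section 5 contains the applications.

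## 2 The Markov Decision Model.

Let $G$ be $\mathbb R$ or $\mathbb Z$. Intervals are taken in $G$, a *box* is a product of nonempty compact intervals, and $\|\cdot\|$ is the maximum norm. "Increasing" is meant in the weak sense.

**Definition 2.1** *a) A **library** $\mathcal C$ is any set of continuous functions $c:G^k\to\mathbb R$, where $k$ may depend on $c$.*

*b) A **shift map** $T:G^m\to G^k$ is a map each of whose components is constant or of the form $x\mapsto x_j+t$.*

*c) A **$\mathcal C$-cost** is a constant plus a finite nonnegative combination of functions $c\circ T$, with $c\in\mathcal C$ and $T$ a shift map.*

*d) A **restriction set** is a nonempty subset of a box, cut out by constraints $x_i-x_j\le\kappa_{ij}$ with $\kappa_{ij}\in G$.*

If all variables but one are fixed, the last one ranges over an interval. Its endpoints are a maximum and a minimum of constants and shifted variables. Eliminating one variable at a time shows that projections of restriction sets are restriction sets, and that partial minimization over them preserves continuity.

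**Definition 2.2** *A **restricted model** over $\mathcal C$ consists of a discount factor $\beta>0$ and the following data.*

1. *For $n=1,\dots,N$, a restriction set $D_n$ of state-action pairs $(s,a)\in G^{d_n}\times G^{m_n}$ and a $\mathcal C$-cost $F_n(s,a)$. The state space $S_n$ is the projection of $D_n$. We allow $m_n=0$.*
2. *For $n=2,\dots,N$, a shift map $T_n$, a box $B_n$ with $T_n(D_n)+B_n\subset S_{n-1}$, and a probability measure $P_n$ on $B_n$.*

*The model is **free** if all $D_n$ are boxes.*

The value functions are given by the value iteration
$$V_n(s)=\min_{a:\,(s,a)\in D_n}\Big\{F_n(s,a)+\beta\int P_n(dx)\,V_{n-1}(T_n(s,a)+x)\Big\},\tag{2.1}$$
where the integral is omitted for $n=1$. In inventory control, $s$ and $a$ are the stock levels before and after ordering, and $-x$ is the demand. The restriction $a\ge s$, order capacities and echelon constraints all have the required form.

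**Definition 2.3** *The value function $v(s)=\min\{F(s,a):(s,a)\in D\}$ of a one-stage model is called **elementary**. We write $\mathfrak V(S)$ for the uniform closure of the elementary value functions with domain $S$. The library is **universal** if $\mathfrak V(B)=C(B)$ for all boxes $B$ of all dimensions.*

These notions depend on whether free or restricted models are considered. For free models, all sets in the next lemma are boxes.

**Lemma 2.4** *Let $S$ and $D$ be restriction sets.*

*a) $\mathfrak V(S)$ is a closed convex cone containing all $\mathcal C$-costs.*

*b) Let $v\in\mathfrak V(S)$, let $T$ be a shift map, and let $P$ be a law with $T(D)+\operatorname{supp}P\subset S$. Then $y\mapsto\int v(Ty+x)\,P(dx)$ lies in $\mathfrak V(D)$.*

*c) If $S$ is a projection of $D$, partial minimization maps $\mathfrak V(D)$ into $\mathfrak V(S)$.*

*d) In every model, $V_n\in\mathfrak V(S_n)$.*

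**Proof.** Elementary value functions are added by giving them disjoint action variables. Composition with a shift map turns the constraints into constraints of the same form. Two successive minimizations can be merged into one. All these operations are continuous in the uniform norm. By uniform continuity, the integral in b) is a uniform limit of convex combinations of the functions $v(T\cdot+x)$. Part d) follows by induction. □

## 3 Stochastic Orders and Function Classes.

All laws have bounded support. Let $B(P,Q)$ be the smallest box that carries both $P$ and $Q$.

**Definition 3.1** *We write $P\preceq Q$ if the following holds in every model over $\mathcal C$: whenever $P_n=P$ and $B(P,Q)\subset B_n$, replacing $P_n$ by $Q$ does not decrease $V_N$ at any state.*

Thus a monotonicity theorem for the models over $\mathcal C$ exists precisely when $P\preceq Q$ for some $P\ne Q$. The "if" part of the next result is the argument of Müller (1997), Theorem 4.1.

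**Theorem 3.2** *$P\preceq Q$ if and only if $\int v\,dP\le\int v\,dQ$ for all $v\in\mathfrak V(B(P,Q))$. In particular, if $\mathcal C$ is universal, then $P\preceq Q$ only for $P=Q$.*

**Proof.** By Lemma 2.4, $x\mapsto V_{n-1}(T_n(s,a)+x)$ lies in $\mathfrak V(B(P,Q))$. So the integral condition implies that $V_n$ does not decrease, and (2.1) carries this over to $V_N$. Conversely, let $v$ be elementary. Prefix its model by a stage with no cost and $T_2=0$. Then $V_2=\beta\int v\,dP$. □

We use $\preceq$ for random vectors as well. By Lemma 2.4 b), $X\preceq Y$ implies $T(X)+Z\preceq T(Y)+Z$ for every shift map $T$ and every bounded $Z$ independent of $X$ and of $Y$.

**Definition 3.3** *We consider the following classes of continuous functions of any number of variables.*

1. *$\mathrm{Inc}$ and $\mathrm{Dec}$: the increasing and the decreasing functions.*
2. *$\mathrm{Sub}$: the submodular functions, $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$.*
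3. *$\mathrm{Cx}(\lambda)$, for $G=\mathbb R$ and $\lambda\in\mathbb R$: the convex functions if $\lambda=0$, and otherwise the convex functions of $(e^{\lambda x_1},\dots,e^{\lambda x_k})$.*
4. *$\mathrm{Dcv}$, for $G=\mathbb R$: the **diagonally concave** functions, which are concave along every line with direction in $\{0,1\}^k$.*
5. *$\mathrm{Step}(L,\rho)$, for $0<L\in G$ and $\rho>0$: the **step convex** functions, for which*
$$x\mapsto f(x+u)-\rho f(x)\ \text{ is increasing in } x_i\ \text{ whenever } u_i=L=\|u\|.\tag{3.1}$$

**Remarks:** 1. Each class is defined by inequalities $\int f\,dP\le\int f\,dQ$ between distinct laws with at most two atoms. A function on a box is said to belong to the class if it satisfies those inequalities whose atoms lie in the box. The classes $\mathrm{Inc}$, $\mathrm{Cx}(0)$ and $\mathrm{Sub}$ generate the usual stochastic order, the convex order $\le_{cx}$ and the reversed supermodular order; see Müller and Stoyan (2002).

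2. Each class is a convex cone containing the constants, and is closed under locally uniform limits and under shift maps. For (3.1), note that raising one variable of $f\circ T$ raises several arguments of $f$, and these can be raised one at a time.

3. Let $G=\mathbb R$. Replace $\mathcal C$ by the convolutions of its members with all smooth, compactly supported probability densities. This changes neither the cones $\mathfrak V(S)$ nor the classes that contain $\mathcal C$. We may therefore assume that $\mathcal C$ is smooth.

4. We write $\partial_i$ for the partial derivative if $G=\mathbb R$, and for the forward difference if $G=\mathbb Z$. Then (3.1) reads $\partial_if(x+u)\ge\rho\,\partial_if(x)$. A smooth $f$ lies in $\mathrm{Cx}(\lambda)$ if and only if
$$\xi^\top\nabla^2f(x)\,\xi\ \ge\ \lambda\sum_i\xi_i^2\,\partial_if(x)\quad\text{for all }x,\xi.\tag{3.2}$$

**Example 3.1.** The class $\mathrm{Step}(L,1)$ contains $\varphi(x_1)$, $\varphi(x_1+x_2)$ and $\varphi(x_1-x_2)$ for every convex $\varphi$, and all continuous $L$-periodic functions of one variable. It also contains $g(x)+M\sum x_i^2$ for every Lipschitz function $g$ and sufficiently large $M$.

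In one variable, the condition that $f(x+L)-f(x)$ be increasing is known from batch ordering; see Gallego and Toktay (2004) and Chao and Zhou (2009). Imposed for all $L$ at once, (3.1) with $\rho=1$ is the condition for a gradient flow to be nonexpansive in the maximum norm; cf. Cipriani and Grillo (2003). The class $\mathrm{Step}(1,1)$ over $\mathbb Z$ is identified in Section 5 B.

**Theorem 3.4** *If $\mathcal C$ is contained in one of the classes $\mathrm{Inc}$, $\mathrm{Dec}$, $\mathrm{Sub}$, $\mathrm{Cx}(\lambda)$, $\mathrm{Step}(L,\rho)$, then so is $\mathfrak V(B)$ for every box $B$. For free models the same holds for $\mathrm{Dcv}$. In all these cases there are laws $P\neq Q$ with $P\preceq Q$.*

**Proof.** It suffices to treat $v(s)=\min\{F(s,a):(s,a)\in D\}$ with $F$ in the class. The last assertion then follows from Remark 1 and Theorem 3.2.

Let $\phi:G\to G$ satisfy $\phi(0)=0$, and let both $\phi(t)$ and $t-\phi(t)$ be increasing. The operation $(x,y)\mapsto x+\phi(y-x)$ is increasing in both arguments, commutes with translations, and maps $(t,t)$ to $t$. Applying it coordinatewise, we obtain
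$$X,Y\in D\ \Longrightarrow\ X+\phi(Y-X)\in D.\tag{3.3}$$
In particular $D$ is a lattice, and $\mathrm{Sub}$ is preserved by the argument of Topkis (1978): compare two optimal pairs with their meet and join.

For $\mathrm{Inc}$, let $s\le s'$, let $a'$ be optimal at $s'$, and let $a$ be feasible at $s$. Then $(s,a\wedge a')\in D$, so $v(s)\le v(s')$. The case $\mathrm{Dec}$ is symmetric. For $\mathrm{Cx}(\lambda)$, note that $D$ is convex, and remains so in the coordinates $e^{\lambda x_i}$. For $\mathrm{Dcv}$ and free models, note that a minimum of concave functions is concave.

Now let $F\in\mathrm{Step}(L,\rho)$. Given any points $X,Y$, write $Y-X=u+p-q$. Here $u$ is $Y-X$ truncated coordinatewise to $[-L,L]$, and $p,q$ are the positive and negative parts of the remainder. Thus $u_j=L$ where $p_j>0$, and $u_j=-L$ where $q_j>0$. Apply (3.1) with $u$, moving from $X-q$ to $X-q+p=Y-u$. Apply it also with $-u$, moving from $X-q+u$ to $X+u$. This gives
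$$\begin{aligned}F(Y)-\rho F(Y-u)&\ge F(X-q+u)-\rho F(X-q),\\ F(X)-\rho F(X+u)&\ge F(X-q)-\rho F(X-q+u).\end{aligned}$$
Dividing the second inequality by $\rho$ and adding, we get
$$F(Y)+\rho F(X)-F(X+u)-\rho F(Y-u)\ \ge\ (\rho^{-1}-\rho)\big(F(X-q)-F(X)\big).\tag{3.4}$$

The reflection $x\mapsto-x$ preserves restriction sets and exchanges $\rho$ with $1/\rho$, so we may assume $\rho\le1$. Let $u'_i=L=\|u'\|$ and $\delta>0$. Let $X$ and $Y$ be optimal pairs for the states $s$ and $s+u'+\delta e_i$. By (3.3) the points $X-q$, $X+u$ and $Y-u$ lie in $D$. Their states are $s$, $s+u'$ and $s+\delta e_i$, respectively. Since $X$ is optimal, the right side of (3.4) is nonnegative. Hence
$$v(s+u'+\delta e_i)+\rho v(s)\ge v(s+u')+\rho v(s+\delta e_i),$$
which is (3.1) for $v$. □

## 4 Main results.

We begin with a fixed number $n$ of real variables. Call $\mathfrak W\subset C(\mathbb R^n)$ **stable** if it is a convex cone containing the constants, is closed under locally uniform convergence, and contains with each $f$ the functions
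$$f(\theta x),\qquad f(Tx),\qquad \min_{l\le z\le r}f(x_1,\dots,x_{n-1},z)$$
for all $\theta>0$, all shift maps $T:\mathbb R^n\to\mathbb R^n$ and all $l\le r$.

**Theorem 4.1** *Let $n\ge3$. The functions of $n$ variables in each of the classes*
$$\mathrm{Inc},\quad\mathrm{Dec},\quad\mathrm{Cx}(0),\quad\mathrm{Dcv},\quad\mathrm{Sub}\tag{4.1}$$
*form a stable cone. A stable cone that is contained in none of these classes contains every continuous function of $n-1$ variables.*

**Proof.** Stability follows from Section 3. Let $\mathfrak W$ be stable and contained in none of the five classes. It is closed under convolution with compactly supported densities, so each of the five properties is violated by a smooth member. Shift maps let us permute, identify and fix variables. We may also minimize a quadratic polynomial over a line or half-line in a variable in which it is strictly convex, because the result is a locally uniform limit of minima over compact intervals.

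*Step 1: linear functions and $x_1^2$.* For smooth $f\in\mathfrak W$, the functions $\theta^{-1}(f(t+\theta x)-f(t))$ converge to $\nabla f(t)\cdot x$ as $\theta\downarrow0$. Partial derivatives of both signs occur, so $\mathfrak W$ contains all linear functions. Hence it also contains
$$\lim_{\theta\downarrow0}2\theta^{-2}\big(f(t+\theta x)-f(t)-\theta\nabla f(t)\cdot x\big)=x^\top\nabla^2f(t)\,x .$$
One of these forms is positive at some vector in $\{0,1\}^n$. Fixing and identifying variables gives $x_1^2\in\mathfrak W$.

*Step 2: $-x_1^2$.* Some Hessian $H$ is not positive semidefinite. Choose $\varepsilon>0$ so that $H+\varepsilon I$ has a negative eigenvalue and nonzero leading principal minors. Its quadratic form lies in $\mathfrak W$. Let the $k$-th leading minor be the first negative one. Put $x_{k+1}=\dots=x_n=0$ and minimize successively over $x_1,\dots,x_{k-1}$. The result is a negative multiple of $x_k^2$.

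*Step 3: all quadratic polynomials.* Some Hessian has a positive off-diagonal entry. Fixing the other variables and removing the squares gives $x_1x_2\in\mathfrak W$. As $n\ge3$, the cone contains $\min_z\{z^2+2z(x_1+x_2)\}=-(x_1+x_2)^2$, and hence $-x_1x_2$.

*Step 4: all functions.* The cone contains $(x_1)_+^2=\min_{z\le0}(x_1-z)^2$. Likewise it contains $(-x_1)_+^2$, and hence $-(x_1)_+^2=(-x_1)_+^2-x_1^2$. On any interval $[l,r]$, a smooth function $\varphi$ equals a quadratic polynomial plus $\frac12\int_l^r\varphi'''(t)(x_1-t)_+^2\,dt$. So $\mathfrak W$ contains all continuous functions of one variable.

For $w,x\in\mathbb R^{n-1}$ we have, as $M\to\infty$,
$$\min_{|z|\le R}\{\varphi(z)+M(z-w\cdot x)^2\}\longrightarrow\varphi(w\cdot x),$$
uniformly on $\{|w\cdot x|\le R\}$. Thus $\pm e^{w\cdot x}\in\mathfrak W$ for all $w$, and the Stone–Weierstrass theorem completes the proof. □

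**Remark:** The number $n-1$ cannot be replaced by $n$. The functions whose $n$-fold mixed differences vanish form a proper stable cone that lies in none of the five classes.

Call $\mathcal C$ **scale-free** if $c\in\mathcal C$ implies $c(\theta\,\cdot)\in\mathcal C$ for all $\theta>0$.

**Theorem 4.2** *Let $G=\mathbb R$ and let $\mathcal C$ be scale-free. For free models the following are equivalent.*

(i) *There are laws $P\ne Q$ with $P\preceq Q$.*

(ii) *$\mathcal C$ is not universal.*

(iii) *$\mathcal C$ is contained in one of the five classes (4.1).*

**Proof.** Theorems 3.4 and 3.2 give (iii)⇒(i)⇒(ii). The elementary value function of a free model is defined on all of $\mathbb R^n$ by the same formula, and the locally uniform closure of these functions is stable. If (iii) fails, this cone lies in none of the five classes once $n$ is large. Theorem 4.1 then shows that $\mathcal C$ is universal. □

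Models often contain variables that play different roles, such as stocks and prices. To cover this, give every variable and every argument of a library function one of finitely many **types**. Admit only those shift maps that respect the types. Lemma 2.4 and Theorem 3.2 are unaffected.

**Theorem 4.3** *With types, Theorem 4.2 remains true if (iii) is replaced by the requirement that one of the following holds.*

(a) *For some type, all $c\in\mathcal C$ are increasing, or all are decreasing, or all are diagonally concave in the variables of that type.*

(b) *All $c\in\mathcal C$ are convex.*

(c) *All $c\in\mathcal C$ become submodular after the sign of the variables of certain types is reversed.*

(d) *The types split into two nonempty groups, and each $c\in\mathcal C$ is a function of the first group plus a function of the second.*

**Proof.** Each property passes to $\mathcal C$-costs and survives minimization over boxes. Each yields an inequality between two distinct finitely supported laws, and so implies (i).

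Suppose all four fail, and consider the locally uniform limits of elementary value functions. Step 1 above gives $\pm x$ and $x^2$ for variables of every type, and all Hessian forms. Step 2 gives $-x^2$ for some type.

Form a graph on the types, with loops and multiple edges allowed. Draw an edge of sign $\eta$ whenever a mixed derivative of a smoothed library function, in two distinct arguments of these types, somewhere has sign $-\eta$. The graph is connected because (d) fails. It has a closed walk with negative sign product because (c) fails.

An edge provides a form $\alpha x^2+2\gamma xy+\alpha'y^2$ with $\gamma\ne0$. If $\pm x^2$ are available, we can replace $\alpha$ by a small $\varepsilon>0$. Minimizing over $x$ leaves $(\alpha'-\gamma^2/\varepsilon)y^2$. Thus $-y^2$ is available for every type, and every edge gives the pure product $-\eta xy$. Since
$$\min_y\{y^2-2\eta xy-2\eta'yz\}=-x^2-z^2-2\eta\eta'xz,$$
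the same holds for every walk, with $\eta$ its sign product. Any two types, equal or not, are joined by walks of both signs. Hence all quadratic polynomials are available, and Step 4 proves universality. □

We now turn to restricted models and drop scale-freeness. The passage to Hessians is then no longer available, and the answer is different.

**Theorem 4.4** *Let $G=\mathbb R$ or $G=\mathbb Z$, and let $\mathcal C$ be any library. For restricted models the following are equivalent.*

(i) *There are laws $P\ne Q$ with $P\preceq Q$.*

(ii) *$\mathcal C$ is not universal.*

(iii) *$\mathcal C$ is contained in $\mathrm{Inc}$, in $\mathrm{Dec}$, in $\mathrm{Sub}$, in some $\mathrm{Step}(L,\rho)$, or, if $G=\mathbb R$, in some $\mathrm{Cx}(\lambda)$.*

Again only (ii)⇒(iii) remains to be shown. For the rest of this section we assume that $\mathcal C$ is contained in neither $\mathrm{Inc}$ nor $\mathrm{Dec}$, and that it is smooth if $G=\mathbb R$.

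The proof rests on one number, which measures how far an optimal decision can be made to jump. Call $0<L\in G$ a **gap** if some $h\in\mathfrak V([0,L])$ vanishes at $0$ and $L$ and is positive at all points in between. Let $L^*$ be the supremum of the gaps, with $L^*=0$ if there are none. For $G=\mathbb Z$ the number $1$ is always a gap. For $G=\mathbb R$ we use the following observation.

**(H)** *If $v\in\mathfrak V([l,r])$ satisfies $v(l)\le0$, $v(r)\le0$ and $v>0$ on a nonempty compact subinterval $J$, then some gap exceeds the length of $J$.*

To see this, restrict $v$ to the closure of the component of $\{v>0\}$ that contains $J$, and translate.

**Lemma 4.5** *If $L^*=0$, then $\mathcal C\subset\mathrm{Cx}(\lambda)$ for some $\lambda$.*

**Proof.** Here $G=\mathbb R$. Consider the pairs
$$(p,q)=\Big(\sum_i\xi_i^2\,\partial_iF(0),\ \ \xi^\top\nabla^2F(0)\,\xi\Big),$$
where $F$ is any $\mathcal C$-cost and $\xi$ any vector. Adding costs in disjoint variables shows that they form a convex cone. Both signs of $p$ occur, because there are $\mathcal C$-costs $g_\pm$ of one variable with $g_\pm'(0)=\pm1$.

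Suppose the cone does not contain $(0,-1)$. Then $q_1/p_1\le q_2/p_2$ for any two members with $p_1<0<p_2$. Choosing $\lambda$ between these two sets of ratios, we get $q\ge\lambda p$ on the whole cone. By (3.2), $\mathcal C\subset\mathrm{Cx}(\lambda)$.

It remains to produce a gap when some $F$ and $\xi\in\mathbb R^m$ give the pair $(0,-1)$. Fixing variables at $0$, we may assume that all $\xi_i\neq0$. We first remove the gradient by averaging over a large cube, in the manner of Følner. Take variables $x_k$ indexed by $k\in\{1,\dots,R+1\}^m$, and put
$$\omega_k:=\prod_i\xi_i^{k_i},\qquad E(x):=\sum_{k\in\{1,\dots,R\}^m}\omega_k^{-2}F(x_{k+e_1},\dots,x_{k+e_m}).$$
Since $\omega_{k+e_i}=\xi_i\omega_k$, we have $\omega^\top\nabla^2E(0)\,\omega=-R^m$. Moreover
$$\gamma_k:=\frac{\partial E}{\partial x_k}(0)=\omega_k^{-2}\sum_{i:\ k-e_i\in\{1,\dots,R\}^m}\xi_i^2\,\partial_iF(0).$$
Thus $\gamma_k=0$ for $k\in\{2,\dots,R\}^m$. For the other $O(R^{m-1})$ indices, $\omega_k^2|\gamma_k|$ is bounded independently of $R$. Cancel these derivatives by adding terms $|\gamma_k|\,g_\pm(x_k)$. This changes the second derivative along $\omega$ by only $O(R^{m-1})$. For large $R$ we obtain a $\mathcal C$-cost whose gradient at $0$ vanishes and whose Hessian at $0$ is not positive semidefinite.

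Choose a minimal set of variables on which this Hessian is not positive semidefinite, and fix the others at $0$. Write the resulting cost as $\tilde E(s,a)$, with $s\in\mathbb R$ and $\tilde E(0,0)=0$. Its Hessian in $a$ at $0$ is positive semidefinite. There is a direction $(\sigma,\alpha)$ of norm $1$ with negative curvature, and necessarily $\sigma\ne0$.

Let $v_\varepsilon(s):=\min_{\|a\|\le\varepsilon}\tilde E(s,a)$. By Taylor's formula there is $\kappa>0$ such that, for small $\varepsilon$,
$$v_\varepsilon(0)\ge-o(\varepsilon^2),\qquad v_\varepsilon(\pm\varepsilon\sigma)\le-\kappa\varepsilon^2.$$
Now (H), applied to $v_\varepsilon+\kappa\varepsilon^2$, yields a gap. □

A gap $L$ lets us use binary decisions. An **$L$-program** is a one-stage model $(D,F)$ in which some action coordinates, bounded by $0$ and $L$, are further confined to $\{0,L\}$. We write such a coordinate as $Lb$ and call $b\in\{0,1\}$ a **bit**. The value $w$ of the program is a function from the projection $S$ of $D$ to $(-\infty,\infty]$.

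**Lemma 4.6** *Let $L$ be a gap and $w$ the value of an $L$-program. Let $g$ be continuous on a compact set $J\subset S$, with $g<w$ on $J$. Then there is $v\in\mathfrak V(S)$ with $v\le w$ on $S$ and $v>g$ on $J$. If $G=\mathbb Z$, we can also have $v=w$ wherever $w$ is finite.*

**Proof.** Let $h$ belong to the gap $L$. Release the confined coordinates $a_j$ and add $M\sum_jh(a_j)$ to the cost. The resulting value $v_M$ lies in $\mathfrak V(S)$, and $v_M\le w$.

Suppose $v_M(s_M)\le g(s_M)$ with $s_M\in J$ along a sequence $M\to\infty$. A limit point $(s,a)$ of the corresponding optimal pairs satisfies $h(a_j)=0$ for all confined $a_j$, and $F(s,a)\le g(s)$. This contradicts $g(s)<w(s)$. For $G=\mathbb Z$ the set $D$ is finite, which gives the last assertion. □

The following devices are available in $L$-programs.

**(T1)** *For $\delta\in[0,L]$ and a bit $b$, the quantity $t+\delta b$ may be an argument of a cost.* Introduce an action variable $y$ with $0\le y\le\delta$ and $Lb-L+\delta\le y\le Lb$. These constraints force $y=\delta b$. They can be met for every value of the coordinate $Lb$ in $[0,L]$, so they do not change $S$.

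**(T2)** *Every affine function of the bits may be added to the cost.* By (T1) we can use $c(t+\delta be_i)$, which is affine in $b$. Both signs of the slope occur, because $\mathcal C$ lies in neither $\mathrm{Inc}$ nor $\mathrm{Dec}$. Here $\delta$ is small if $G=\mathbb R$, and $\delta=1$ if $G=\mathbb Z$.

**(T3)** *If $\mathcal C\not\subset\mathrm{Sub}$, the product $bb'$ may be added to the cost, and $1-b$ may be used as a bit.* For suitable $c$, $t$, $\delta$ and $i\ne j$, the function $c(t+\delta be_i+\delta b'e_j)$ is an affine function plus a positive multiple of $bb'$. So we can add $M(1-b-b'+2bb')$ for a new bit $b'$. This term is $0$ if $b'=1-b$, and $M$ otherwise. All other costs are bounded. If $b'$ is used only through (T1), a large $M$ therefore enforces $b'=1-b$ at every optimum.

**Lemma 4.7** *If $0<L^*<\infty$, then $\mathcal C\subset\mathrm{Step}(L^*,\rho)$ for some $\rho>0$.*

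**Proof.** Consider the pairs
$$(p,q)=\big(\partial_zF(0,0),\ \partial_zF(L^*,u)\big),$$
where $F(z,y)$ is a $\mathcal C$-cost on some $G\times G^k$ and $\|u\|\le L^*$. Adding costs with common $z$ and disjoint $y$ shows that they form a convex cone. It contains $(\partial_ic(x),\partial_ic(x+u'))$ whenever $c\in\mathcal C$ and $u'_i=L^*=\|u'\|$.

Suppose the cone misses the open quadrant $\{p>0>q\}$. By separation there are $\alpha_1,\alpha_2\ge0$, not both zero, with $\alpha_2q\ge\alpha_1p$ on the cone. If $\alpha_1=0$, then $\mathcal C\subset\mathrm{Inc}$. If $\alpha_2=0$, then $\mathcal C\subset\mathrm{Dec}$. Both cases are excluded, so the assertion holds with $\rho=\alpha_1/\alpha_2$.

Otherwise there are $F$ and $u$ with $\partial_zF(0,0)>0>\partial_zF(L^*,u)$. We show that this produces a gap larger than $L^*$. If $\mathcal C\subset\mathrm{Sub}$, then $\partial_zF$ is decreasing in $y$, and we replace $u$ by $u\vee0$.

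For $G=\mathbb Z$, put $L=L^*$, which is a gap, and $\delta=1$. For $G=\mathbb R$, choose $\delta>0$ such that $\partial_zF$ keeps its sign within distance $\delta$ of $(0,0)$ and of $(L^*,u)$. Then choose a gap $L>L^*-\delta/2$ and replace $u$ by $(L/L^*)u$. In both cases $\|u\|\le L$, the function $F(\cdot,0)$ is strictly increasing on $[0,\delta]$, and $F(\cdot,u)$ is strictly decreasing on $[L,L+\delta]$.

Consider the $L$-program with state $z\in[0,L+\delta]$, a bit $b$, the constraint $0\le z-Lb\le\delta$, and the cost
$$F(z,bu)-(1-b)F(0,0)-bF(L+\delta,u).$$
Arguments $bu_j$ with $u_j\ge0$ are provided by (T1). If $u_j<0$, then $\mathcal C\not\subset\mathrm{Sub}$, and $bu_j=u_j+|u_j|(1-b)$ is provided by (T3) and (T1). The remaining terms are provided by (T2).

The value $w$ of this program vanishes at $0$ and at $L+\delta$. In between it is positive, possibly infinite. If $G=\mathbb Z$, Lemma 4.6 shows that $L^*+1$ is a gap. If $G=\mathbb R$, apply Lemma 4.6 with $g=0$ and $J=[\delta/4,\,L+3\delta/4]$. Then (H) gives a gap larger than $L+\delta/2>L^*$. Either conclusion is a contradiction. □

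**Lemma 4.8** *If $L^*=\infty$ and $\mathcal C\not\subset\mathrm{Sub}$, then $\mathcal C$ is universal.*

**Proof.** Every box can be translated into a cube $S=[0,L]^d$ with $L$ a gap. So it suffices to approximate a continuous $g\le0$ on such a cube.

Let $A=\prod[l_i,r_i]\subset S$ be a box. Take two bits $b,b'$, the cost $bb'-b$, and the constraints
$$l_i-L+Lb\ \le\ s_i\ \le\ r_i+Lb',\qquad i=1,\dots,d.$$
The choice $(b,b')=(0,1)$ is always feasible. The choice $(1,0)$ is feasible exactly when $s\in A$. It costs $-1$, and all other choices cost $0$. The value of this program is therefore $-1_A$. Using disjoint bits, we obtain every nonnegative combination of such functions.

These combinations approximate $g$ uniformly. For $G=\mathbb Z$, use one-point boxes. For $G=\mathbb R$ and $k\in\mathbb N$, take the nonempty sets $A_t=S\cap(t+[0,1/k]^d)$ with $t\in k^{-2}\mathbb Z^d$, and pick $s_t\in A_t$. Every point of $S$ lies in $A_t$ for at least $k^d$ and at most $(k+1)^d$ indices $t$. Hence $k^{-d}\sum_tg(s_t)1_{A_t}\to g$ uniformly.

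Given $\varepsilon>0$, we thus have an $L$-program with $|w-g|<\varepsilon$. Lemma 4.6 provides $v\in\mathfrak V(S)$ with $g-\varepsilon<v\le w<g+\varepsilon$. □

**Proof of Theorem 4.4.** Let $\mathcal C$ be non-universal and contained in neither $\mathrm{Inc}$ nor $\mathrm{Dec}$. According as $L^*$ is zero, positive and finite, or infinite, Lemma 4.5, 4.7 or 4.8 places $\mathcal C$ in some $\mathrm{Cx}(\lambda)$, in some $\mathrm{Step}(L^*,\rho)$, or in $\mathrm{Sub}$. □

## 5 Applications.

All models in this section are restricted models.

### A. Setup Costs.

Let $c(s,a)=\varphi(a-s)$ with $\varphi(t)=\min\{K,Mt_+\}$ and $K,M>0$. For $G=\mathbb Z$ and $M\ge K$ this is exactly a setup cost $K$. For $G=\mathbb R$ it is a continuous version of one.

**Theorem 5.1** *Every library containing $c$ is universal. Hence any two distinct laws are ranked in opposite ways by suitable two-stage models.*

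**Proof.** The function $c$ is not monotone. It is not submodular, because $\varphi$ is not convex. It lies in no $\mathrm{Cx}(\lambda)$, because $\varphi$ is nonconstant but constant near both ends of the line. Finally, $\varphi(t+L)-\rho\varphi(t)$ decreases strictly just before $\varphi$ reaches $K$, so $c$ lies in no $\mathrm{Step}(L,\rho)$. Now apply Theorem 4.4. □

So the failure of $K$-convexity to generate an order cannot be repaired by another property that covers all models with setup costs.

**Remark:** For the inventory problem Müller turned to the Kantorovich metric $\zeta$. For a universal library over $\mathbb R$, the value functions with Lipschitz constant at most $1$ generate exactly $\zeta$, so no smaller metric can serve for this class. Indeed, let $g$ have Lipschitz constant $1$, and take an elementary $v$ with $|v-g|\le\eta$ on a large box. For a smooth density $\psi$ with small support, $v*\psi$ is a two-stage value function close to $g$. Its Lipschitz constant is at most $1+O(\eta)$ for fixed $\psi$, and we rescale the costs.

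### B. When Does Variability Increase the Cost?

For $x,y\in\mathbb Z^k$, let $\mu(x,y)$ be the midpoint of $x$ and $y$, rounded coordinatewise towards $x$. Tamura and Tsurumi (2021) call $f$ **directed discrete midpoint convex** (DDM-convex) if
$$f(x)+f(y)\ge f(\mu(x,y))+f(\mu(y,x))\quad\text{for all }x,y.\tag{5.1}$$
This class contains the $L^\natural$-convex functions of Murota (2003). For real-valued $f$ it is enough to require (5.1) when $\|x-y\|=2$. This is their Theorem 4.5, applied to the partition into odd and even indices.

It follows that over $\mathbb Z$ the class $\mathrm{Step}(1,1)$ consists exactly of the real-valued DDM-convex functions. For $\|x-y\|=2$, inequality (3.4) with $L=\rho=1$ is (5.1). Conversely, if $u_i=1=\|u\|$, then (5.1) for the points $x$ and $x+u+e_i$ is (3.1).

**Theorem 5.2** *Let $\mathcal C$ contain the proportional costs $x$ and $-x$. The implication*
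$$P\le_{cx}Q\ \Longrightarrow\ P\preceq Q$$
*holds for all laws on $G$ if and only if every $c\in\mathcal C$ is convex (for $G=\mathbb R$) or DDM-convex (for $G=\mathbb Z$).*

**Proof.** By Theorem 3.2, the implication holds if and only if $\mathfrak V(I)$ consists of convex functions for every interval $I$. Sufficiency thus follows from Theorem 3.4.

Conversely, convexity of these functions forces $L^*=0$ if $G=\mathbb R$, and $L^*=1$ if $G=\mathbb Z$. By Lemmas 4.5 and 4.7, $\mathcal C$ lies in some $\mathrm{Cx}(\lambda)$ or some $\mathrm{Step}(1,\rho)$, respectively. Since $\pm x\in\mathcal C$, we have $\lambda=0$ or $\rho=1$. □

In this sense DDM-convexity is the largest notion of discrete convexity that survives the value iteration.

**Example 5.1.** Consider indivisible goods with proportional costs $\pm x$. The overflow cost $(x_1+x_2)_+$ of a store shared by two goods is DDM-convex, so the convex order theorem holds.

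For a store shared by three goods, the cost $(x_1+x_2+x_3)_+$ is not submodular. For every $L$ it also violates (3.1) with $\rho=1$, at $x=0$ and $u=(L,-L,-L)$. By Theorem 4.4 the library is then universal, although all its costs are restrictions of convex functions. No stochastic order at all gives a comparison theorem for these models.

### C. Mixed-Integer Problems.

Let $G=\mathbb R$, and let $\mathcal C\subset\mathrm{Step}(1,1)$ contain $\pm x$. For instance, $\mathcal C$ may consist of all convex functions of one variable, or of the sum or difference of two variables. A **mixed-integer model** is a model over $\mathcal C$ in which some action coordinates must be integers. Its value functions take values in $(-\infty,\infty]$ and are in general neither convex nor continuous.

**Theorem 5.3** *For bounded real random variables $X$ and $Y$ the following are equivalent.*

(i) *For all $t\in\mathbb R$,*
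$$E\lceil X-t\rceil_+\le E\lceil Y-t\rceil_+\quad\text{and}\quad E\lceil t-X\rceil_+\le E\lceil t-Y\rceil_+ .$$

(ii) *In every mixed-integer model, $V_N$ does not decrease when a disturbance $T(X)+Z$ is replaced by $T(Y)+Z$. Here $T$ is any shift map, $Z$ is independent of $X$ and of $Y$, and both disturbances take values in the box of that stage.*

**Proof.** The function $\lceil s-t\rceil_+$ is the minimum of $a$ over the integers $a\ge0$ with $a\ge s-t$. The function $\lceil t-s\rceil_+$ is the minimum of $-a$ over the integers $a\le0$ with $a\le s-t$. For bounded $s$ we may bound $a$. Hence two-stage models show that (ii) implies (i).

Assume (i), and let $[l,r]$ be the smallest interval carrying $X$ and $Y$. Put $\Delta(t):=\Pr(Y\le t)-\Pr(X\le t)$, which vanishes outside $[l,r)$. By right continuity, (i) says that for all $t$
$$\sum_{k\ge0}\Delta(t+k)\le0\qquad\text{and}\qquad m(t):=\sum_{k\ge0}\Delta(t-k)\ge0 .$$
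The periodic function $\sum_{k\in\mathbb Z}\Delta(t+k)$ equals the first sum for small $t$ and the second for large $t$, so it is zero. Consequently $m$ vanishes outside $[l,r-1)$. It has bounded variation, and $\Delta(t)=m(t)-m(t-1)$. If $r-l\le1$, the two laws coincide.

Otherwise let $v\in\mathrm{Step}(1,1)$ on $[l,r]$. Then $g(t):=v(t+1)-v(t)$ is continuous and increasing on $[l,r-1]$. Integration by parts gives
$$Ev(Y)-Ev(X)=\int v\,d\Delta=-\int g\,dm=\int m\,dg\ \ge\ 0 .$$
By Theorems 3.2 and 3.4, we have $T(X)+Z\preceq T(Y)+Z$ for the library $\mathrm{Step}(1,1)$.

Now replace each integrality constraint by the cost $M\operatorname{dist}(a_j,\mathbb Z)$, which belongs to $\mathrm{Step}(1,1)$. The comparison holds for every $M$. As $M\uparrow\infty$, the value functions increase to those of the mixed-integer model. This follows by induction in (2.1), using monotone convergence and the fact that increasing limits of continuous functions commute with minimization over a compact set. This proves (ii). □

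Condition (i) holds if $Y=X+W$, where $W$ is integer-valued and $E(W\mid X)=0$. It also holds for $X=X'+U$ and $Y=Y'+U$, where $X'\le_{cx}Y'$ and $U$ is independent and uniform on $[0,1]$.

The test functions in (i) are those of simple integer recourse, where the convexifying effect of a uniform summand is known; see Klein Haneveld, Stougie and van der Vlerk (2006). Theorem 5.3 shows that these one-dimensional functions decide the comparison for all mixed-integer models over $\mathcal C$, whatever their horizon and dimension.
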